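# A short proof of $\mathbb L_\pi$ adaptivity for global wavelet thresholding under β-mixing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Tribouley and Viennet obtained the rate $n^{-s\pi/(1+2s)}$ for the $\mathbb L_\pi$ risk, $\pi\ge2$, of a globally thresholded wavelet density estimator. Their theorem concerns bounded, compactly supported densities in a ball of $B_{s,p,q}$, with $p\ge\pi$ and $s$ in the range allowed by the wavelet, and mixing coefficients $\beta_l=O(l^{-1-\theta})$ with $\theta>\pi-2+\pi^2/2$. We give a short proof in which two convexity arguments replace Talagrand's inequality and the Rosenthal inequalities. It applies to every threshold constant that exceeds the normalized mean noise by a fixed margin.

*Key words and phrases:* Absolute regularity, adaptive density estimation, Besov spaces, maximal coupling, wavelet thresholding.

## 1. INTRODUCTION

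Consider a strictly stationary real sequence $(X_i)_{i\in\mathbb Z}$ whose marginal density $f$ is to be estimated from $X_1,\dots,X_n$. Fix $2\le\pi<\infty$, and suppose that $f$ lies in

$$\mathcal F_{s,p,q}(M_1,M_2,B)=\{f\text{ density}:\ \operatorname{supp}f\subset[-B,B],\ \|f\|_{s,p,q}\le M_1,\ \|f\|_\infty\le M_2\},$$

where $\|\cdot\|_{s,p,q}$ is the Besov norm and $p\ge\pi$. For independent data, the minimax rate for $\mathbb E\|\hat f-f\|_\pi^\pi$ is $n^{-s\pi/(1+2s)}$ (see [5]). An estimator that reaches this rate without knowledge of $s,p,q,M_1,B$ is called adaptive.

In the independent case, Efromovich [6] obtained adaptation for the quadratic loss. Donoho *et al.* [5] thresholded wavelet coefficients one at a time, with a logarithmic loss in the rate. Kerkyacharian *et al.* [10] removed this loss for $p\ge\pi$ by keeping or discarding whole resolution levels.

For absolutely regular data, Viennet [15] bounded the risk of linear estimators by means of a Rosenthal inequality. Dedecker and Merlevède [4] later treated weaker forms of dependence. Tribouley and Viennet [14, Theorem 3.1] established the adaptivity of global thresholding when

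$$\beta_l\le B_\beta\,l^{-1-\theta}\qquad(l\ge1)\tag{1}$$

with $\theta>\pi-2+\pi^2/2$. Their proof combines Berbee's coupling [2], Talagrand's inequality [13], the classical Rosenthal inequality, and Viennet's variance and moment inequalities. The later model selection results for $\pi=2$, by Comte and Merlevède [3] and Lerasle [11], also rest on coupling and on Talagrand's inequality.

We prove the risk bound of [14, Theorem 3.1] from two classical probabilistic facts: maximal coupling and Bernstein's inequality for real martingales. There are two main steps, and each uses convexity.

* **The size of the noise.** We add the observations one at a time and apply the tangent inequality to $\sum_k|x_k|^\pi$. Maximal coupling then gives a linear inequality for the $\pi$-th moment, without blocks.
* **Its concentration.** For i.i.d. vectors, we bound the conditional variances of the Doob martingale of the norm of their sum. Each increment splits into a linear part and a nonnegative remainder, and exchangeability shows that the remainder has a small mean.

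The resulting theorem holds whenever the threshold constant exceeds the normalized mean noise by a fixed margin. We give an explicit constant with this property and also check it for the constant of [14]. If $\pi>2$ and the wavelet satisfies $\|\psi\|_\infty>2$, the latter check requires restoring a factor dropped in [14]; see Section 3.2. We do not treat the plug-in estimator of [14, Theorem 3.2].

Several ingredients come from elsewhere. The Doob martingale of a norm is due to Yurinskii [16], and long and short blocks go back to Bernstein. Telescoping proofs of moment bounds, and block lengths adapted to the deviation, are found in Rio [12, Chapters 2 and 6]. The identity in (10) is of Stein coupling type; see [1] for moment bounds based on such couplings. The two inequalities we obtain are versions of those of [15] and, with a logarithmic loss, of [13]. Our contribution is their short proofs, for which we know no earlier source.

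Section 2 gives the background and states two probabilistic estimates. Section 3 presents the estimator and its risk bound. Section 4 contains the proofs.

## 2. WAVELETS AND ABSOLUTE REGULARITY

### 2.1. Wavelets and Besov balls

Let $\varphi$ and $\psi$ be the bounded, compactly supported scaling function and wavelet of an orthonormal basis, with $\int t^m\psi(t)\,dt=0$ for $0\le m\le N$. Put $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$ and write

$$f=\sum_k\alpha_k\varphi(\cdot-k)+\sum_{j\ge0}\sum_k\zeta_{jk}\psi_{jk},\qquad \zeta_j=(\zeta_{jk})_k.$$

At level $j$ we retain only the $O(2^j)$ functions whose support meets $[-B,B]$. For a vector $x$, the symbol $|x|$ denotes its $l_\pi$ norm and $|x|_*$ the dual norm.

With $C_\infty=\|\sum_k|\psi(\cdot-k)|\,\|_\infty$, we have

$$\sum_k|\psi_{jk}|\le C_\infty2^{j/2},\qquad\|\psi_{jk}\|_1\le C_\infty2^{-j/2}.\tag{2}$$

Hölder's inequality therefore gives

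$$\Big\|\sum_kx_k\psi_{jk}\Big\|_\pi\le C_\infty2^{j(\frac12-\frac1\pi)}|x|,\qquad 2^{j(\frac12-\frac1\pi)}\Big|\Big(\int h\psi_{jk}\Big)_k\Big|\le C_\infty\|h\|_\pi.\tag{3}$$

If $f\in\mathcal F_{s,p,q}(M_1,M_2,B)$ and $0<s<N+1$, the $l_p$ norm of $\zeta_j$ is at most $CM_12^{-j(s+1/2-1/p)}$ (see [9, Chapter 9]). For $p\ge\pi$, Hölder's inequality over the $O(2^j)$ indices yields

$$2^{j(\frac12-\frac1\pi)}|\zeta_j|\le CM_12^{-js}.\tag{4}$$

### 2.2. Absolutely regular observations

Let $\beta_l$ be the total variation distance, normalized to lie in $[0,1]$, between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge l}$ and the product of their laws. Since $X_0$ has a density, $\beta_0=1$. Throughout, we assume (1) with $\theta>\pi-2$, and fix a finite number

$$B_\pi\ge\sum_{l\ge0}(l+1)^{\pi-2}\beta_l.$$

Dependence is handled by the maximal coupling theorem of Goldstein [8] and Berbee [2]; see also [12, Theorem 5.1].

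**LEMMA 2.1.** – *Fix $i$. On an enlarged probability space there are a copy $X^*$ of the sequence $X$, independent of $(X_l)_{l\le i}$, and a random integer $T\ge1$ such that*

$$X^*_{i+l}=X_{i+l}\quad\text{for all }l\ge T,\qquad\mathbb P(T>l)\le\beta_l\quad\text{for all }l\ge0.$$

Summation of the tails gives $\mathbb ET^{\pi-1}\le(\pi-1)B_\pi$.

Fix a level $j$ with $D=2^j\le2n$. For $I\subset\{1,\dots,n\}$, set

$$\Psi=(\psi_{jk})_k,\qquad\xi_i=\Psi(X_i)-\zeta_j,\qquad S_I=\sum_{i\in I}\xi_i,\qquad S=S_{\{1,\dots,n\}}.$$

Two scales will matter:

$$M=2C_\infty\sqrt D,\qquad w=D^{1/\pi}\sqrt n.$$

By (2), $|\xi_i|\le M$. Since $D\le2n$, there is $c>0$, depending only on $\pi$ and $C_\infty$, such that

$$w/M\ge c\,n^{1/\pi}.\tag{5}$$

**THEOREM 2.1.** – *Suppose that $f$ is bounded. Put $c_\pi=\pi(\pi-1)2^{\pi-2}$ and*

$$K^\pi=(\pi-1)c_\pi(2C_\infty)^\pi B_\pi\Big((c_\pi\|f\|_\infty)^{\pi/2-1}+2^{\pi/2-1}\Big).$$

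*Then, for every $I\subset\{1,\dots,n\}$,*

$$\mathbb E|S_I|^\pi\le(Kw)^\pi\,\frac{\#I}{n}.$$

*The same holds with $\varphi$ in place of $\psi$, with $C_\infty$ changed accordingly.*

**THEOREM 2.2.** – *Suppose that $\|f\|_\infty\le M_2$. Let $\gamma,\delta>0$ and $L=\lceil\log(en)\rceil$. If $n^\gamma\le D\le2n$ and $t\ge\delta w$, then*

$$\mathbb P\big(|S|>\mathbb E|S|+t\big)\le C\,n\Big(\frac{L^4M}{t}\Big)^{2+\theta},\tag{6}$$

*where $C$ depends only on $\pi,\theta,B_\beta,B_\pi,M_2,C_\infty,\gamma,\delta$.*

## 3. ESTIMATION

### 3.1. The estimator and its risk

Let $\hat\alpha_k=n^{-1}\sum_{i=1}^n\varphi(X_i-k)$ and $\hat\zeta_{jk}=n^{-1}\sum_{i=1}^n\psi_{jk}(X_i)$. Choose $j_1$ with $n\le2^{j_1}\le2n$. The estimator of [14], with threshold constant $\kappa$, is

$$\hat f=\sum_k\hat\alpha_k\varphi(\cdot-k)+\sum_{j=0}^{j_1}\mathbf 1_{\{|\hat\zeta_j|>s_j\}}\sum_k\hat\zeta_{jk}\psi_{jk},\qquad s_j=\kappa\,\frac{2^{j/\pi}}{\sqrt n}.$$

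**THEOREM 3.1.** – *Let $f\in\mathcal F_{s,p,q}(M_1,M_2,B)$, with $p\ge\pi\ge2$, $1/p<s<N+1$ and $1\le q\le\infty$. Assume (1) with*

$$\theta>\pi-2+\frac{s\pi^2}{1+2s}.\tag{7}$$

*Suppose that, for some $\delta>0$, we have $\kappa\le1/\delta$ and*

$$\mathbb E|\hat\zeta_j-\zeta_j|\le(\kappa-2\delta)\frac{2^{j/\pi}}{\sqrt n}\qquad(0\le j\le j_1).\tag{8}$$

*Then*

$$\mathbb E\|\hat f-f\|_\pi^\pi\le C\,n^{-\frac{s\pi}{1+2s}}.$$

*The constant $C$ depends only on the basis, the parameters of the class, and $\pi,\theta,B_\beta,B_\pi,\delta$. It can be taken increasing in $M_1$ and $M_2$.*

*Remark 1.* – The hypothesis $\theta>\pi-2+\pi^2/2$ of [14] implies (7) for every $s$. Condition (7) itself appears in [14, Section 4.5]. The argument there uses Hölder's inequality with moments of order $\pi(2N+3)$, which the stated mixing hypothesis does not in general control. We integrate (6) instead and need no higher moments.

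*Remark 2.* – A condition such as (8) is needed. Suppose that $\mathbb E|\hat\zeta_j-\zeta_j|\ge(\kappa+\delta)2^{j/\pi}/\sqrt n$ at $j=j_1$. Thresholding moves $\hat\zeta_j$ by at most $s_j$, so the second inequality in (3) gives $\mathbb E\|\hat f-f\|_\pi\ge\delta/C_\infty$.

### 3.2. Choice of the threshold

Theorem 2.1 supplies the explicit choice $\kappa=2K$. The choice in [14] is $\kappa=2K_\pi$, where

$$K_\pi^\pi=R_\pi C_\infty^2B_\pi\Big(\|f\|_\infty^{\pi/2-1}\big(2^\pi+C_1(\pi)\big)+\rho\,C_2(\pi)\Big).\tag{9}$$

Here $R_\pi,C_1(\pi),C_2(\pi)$ are the constants of two moment inequalities, recalled in Section 4.5, and we put

$$\rho=\max(1,\|\psi\|_\infty/2)^{\pi-2}.$$

If $\pi=2$ or $\|\psi\|_\infty\le2$, then $\rho=1$ and (9) is exactly the printed constant. Otherwise $\rho$ compensates for a slip in [14, Section 4.2], where $\|\psi_{jk}\|_\infty^{\pi-2}$ is replaced by $D^{(\pi-2)/2}$ without the factor $\|\psi\|_\infty^{\pi-2}$. In that case we make no claim about the uncorrected constant.

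**COROLLARY 3.1.** – *Let $\pi\ge2$, assume (1) with $\theta>\pi-2+\pi^2/2$, and take $\kappa=2K$ or $\kappa=2K_\pi$. In either constant, $\|f\|_\infty$ may be replaced by $M_2$. Then the bound of Theorem 3.1 holds uniformly on each of the classes*

$$\mathcal F_{s,p,q}(M_1,M_2,B),\qquad 1/p<s<N+1,\quad p\ge\pi,\quad 1\le q\le\infty,\quad B,M_1>0.$$

*Thus $\hat f$ is adaptive over this family. For $\pi=2$, the threshold does not depend on $M_2$ either.*

## 4. PROOFS

The letters $c$ and $C$ denote positive constants that depend only on the parameters allowed in the statement being proved.

### 4.1. A preliminary result

We use Bernstein's inequality in the following form [7]. If a real martingale starts at $0$, has increments bounded in absolute value by $d$, and has conditional variances summing to at most $v$, then its final value exceeds $t>0$ with probability at most $\exp(-t^2/(2v+2dt))$.

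**LEMMA 4.1.** – *Let $Y,Y_1,\dots,Y_m$ be centered i.i.d. vectors in a finite-dimensional normed space. Assume that $|Y|\le a$ and that $\mathbb E\langle u,Y\rangle^2\le\sigma^2$ whenever $|u|_*\le1$. Put $W_k=Y_1+\dots+Y_k$ and $H=\mathbb E|W_m|$. Then, for $t>0$,*

$$\mathbb P(|W_m|>H+t)\le\exp\Big(-\frac{t^2}{4m\sigma^2+8aH\log(em)+4at}\Big).$$

*Proof.* – The functions $F_k(x)=\mathbb E|x+W_k|$ are convex and 1-Lipschitz. Let $1\le k\le m$. Jensen's inequality gives $\mathbb E|W_k|\le H$. By exchangeability, $\mathbb E(W_{k-1}\mid W_k)=W_k-W_k/k$, so Jensen's inequality also gives

$$F_{k-1}(x)\ge\mathbb E|x+W_k-W_k/k|\ge F_k(x)-H/k.$$

Fix $x$ and a subgradient $u$ of $F_{k-1}$ at $x$. Then $|u|_*\le1$ and

$$F_{k-1}(x+Y)=F_{k-1}(x)+\langle u,Y\rangle+R,\qquad0\le R\le2a.$$

Taking expectations, we find $\mathbb ER=F_k(x)-F_{k-1}(x)\le H/k$. Hence, for every $x$,

$$\operatorname{Var}F_{k-1}(x+Y)\le2\sigma^2+2\,\mathbb ER^2\le2\sigma^2+4aH/k.$$

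The martingale $F_{m-i}(W_i)-H$, $0\le i\le m$, runs from $0$ to $|W_m|-H$, with increments bounded by $2a$. Apply the last display with $x=W_{i-1}$ and $k=m-i+1$. The conditional variances then sum to at most $2m\sigma^2+4aH\log(em)$, and Bernstein's inequality gives the result. ∎

### 4.2. Proof of Theorem 2.1

Let $\mu=\max_{J\subset I}\mathbb E|S_J|^\pi$, which is finite, and choose $J$ attaining the maximum. For $i\in J$, put

$$U=S_{J\cap[i,n]},\qquad\Delta_i=\mathbb E|U|^\pi-\mathbb E|U-\xi_i|^\pi.$$

These differences telescope: $\mu=\sum_{i\in J}\Delta_i$.

Apply Lemma 2.1 at time $i$, and let $U^*$ be the sum $U$ computed from $X^*$. It has the law of $U$, is independent of $X_i$, and satisfies $|U_k-U_k^*|\le MT$ for every $k$. Let $G$ be the gradient of the convex function $x\mapsto|x|^\pi$. Then

$$\Delta_i\le\mathbb E\langle G(U),\xi_i\rangle=\mathbb E\langle G(U)-G(U^*),\Psi(X_i)\rangle,\tag{10}$$

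because $\mathbb E\langle G(U^*),\Psi(X_i)\rangle=\langle\mathbb EG(U),\zeta_j\rangle$. Since $G(x)_k=\pi|x_k|^{\pi-1}\operatorname{sgn}x_k$, the mean value theorem gives

$$\Delta_i\le c_\pi\,\mathbb E\sum_k|\psi_{jk}(X_i)|\Big(MT\,|U_k^*|^{\pi-2}+(MT)^{\pi-1}\Big).$$

For any $\lambda>0$, by considering whether $MT\le\lambda|U_k^*|^2$ or not, we get

$$MT\,|U_k^*|^{\pi-2}\le\lambda|U_k^*|^\pi+\lambda^{1-\pi/2}(MT)^{\pi/2}.$$

For the term containing $U^*$, use independence and the bound $\mathbb E|\psi_{jk}(X_i)|\le\|f\|_\infty M/(2D)$ from (2). For the terms containing $T$, use $\sum_k|\psi_{jk}|\le M/2$ and $T^{\pi/2}\le T^{\pi-1}$. As $\mathbb E|U^*|^\pi\le\mu$, this yields

$$\Delta_i\le\frac{c_\pi M}{2}\Big[\frac{\lambda\|f\|_\infty}{D}\,\mu+\big(\lambda^{1-\pi/2}M^{\pi/2}+M^{\pi-1}\big)(\pi-1)B_\pi\Big].$$

Choose $\lambda=D/(c_\pi M\|f\|_\infty n)$. Since $1\le(2n/D)^{\pi/2-1}$ and $M^\pi(n/D)^{\pi/2-1}=(2C_\infty w)^\pi/n$, we obtain

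$$\Delta_i\le\frac{\mu+(Kw)^\pi}{2n}.$$

Summing over $i\in J$ gives $\mu\le\mu/2+(Kw)^\pi\,\#I/(2n)$, as required. The only property of $\psi$ used was (2), so the proof applies to $\varphi$ as well. ∎

### 4.3. Proof of Theorem 2.2

**1. Variance in a fixed direction.** Since $1+\theta>\pi-1\ge\pi/2$, we can fix $\tau$ with $1/(1+\theta)<\tau<2/\pi$.

Let $|u|_*\le1$ and $h=\langle u,\Psi\rangle$. The dual exponent is at most $2$, so $\|h\|_2\le1$. Also $\|h\|_\infty\le M/2$. By the Cauchy–Schwarz inequality, $|\operatorname{Cov}(h(X_0),h(X_l))|\le M_2$. By Lemma 2.1,

$$|\operatorname{Cov}(h(X_0),h(X_l))|=\big|\mathbb E\,h(X_0)\big(h(X_l)-h(X_l^*)\big)\big|\le M^2\beta_l.$$

The covariance is therefore bounded in absolute value by $M_2^{1-\tau}(M^2\beta_l)^\tau$, which is summable in $l$. For every index set $I$, it follows that

$$\mathbb E\langle u,S_I\rangle^2\le CD^\tau\,\#I.\tag{11}$$

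**2. Blocks.** As $|S|\le nM$, we may assume $t\le nM$. Then $n(L^4M/t)^{2+\theta}\ge n^{-1-\theta}$, so it is enough to consider large $n$. All the $o(t)$ terms below are uniform under the hypotheses of the theorem. Put

$$g=\Big\lceil\frac{t}{L^4M}\Big\rceil,\qquad m=\Big\lfloor\frac{n}{(L+1)g}\Big\rfloor.$$

For large $n$, (5) gives $gM\le2t/L^4$, and hence $m\ge1$. By (1), $m\beta_g\le B_\beta\,n(L^4M/t)^{2+\theta}$. It therefore suffices to prove

$$\mathbb P(|S|>\mathbb E|S|+t)\le2m\beta_g+2e^{-cL^2},\tag{12}$$

and we may assume $m\beta_g\le1$.

Divide the first $m(L+1)g$ indices into alternating blocks of lengths $Lg$ and $g$. Let $I$ be the union of the long blocks and $J$ that of the short ones. The leftover indices contribute

$$|S-S_I-S_J|\le(L+1)gM=o(t).$$

Theorem 2.1 gives $\mathbb E|S_J|\le KwL^{-1/\pi}=o(t)$. Consequently,

$$\mathbb E|S_I|+\mathbb E|S_J|\le\mathbb E|S|+o(t).$$

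For large $n$, the event in (12) thus implies $|S_A|>\mathbb E|S_A|+t/3$ for $A=I$ or $A=J$.

**3. Independent copies.** Fix either choice of $A$. Its block sums $Y_1,\dots,Y_m$ are centered, identically distributed, and bounded in norm by $a=LgM\le2t/L^3$.

Replace $Y_m,Y_{m-1},\dots,Y_1$ in turn by independent copies. The blocks are at least $g$ apart. By Lemma 2.1, the copy of $Y_r$ can be chosen independent of $(Y_1,\dots,Y_{r-1})$ and equal to $Y_r$ outside an event of probability at most $\beta_g$. At that step, the copies already introduced are taken independent of all these variables.

Each replacement changes a tail probability by at most $\beta_g$, and the expected norm by at most $2a\beta_g$. The resulting i.i.d. sum $W$ therefore satisfies

$$\mathbb E|W|\le\mathbb E|S_A|+2am\beta_g=\mathbb E|S_A|+o(t),$$

and, for large $n$,

$$\mathbb P(|S_A|>\mathbb E|S_A|+t/3)\le m\beta_g+\mathbb P(|W|>\mathbb E|W|+t/4).$$

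Apply Lemma 4.1 to $W$. Theorem 2.1 gives $H\le Kw+o(t)\le Ct$, so

$$aH\log(em)+at\le Ct^2/L^2.$$

By (11) and $D\ge n^\gamma$, we may take

$$m\sigma^2\le CnD^\tau=Cw^2D^{\tau-2/\pi}\le Ct^2/L^2.$$

Hence $\mathbb P(|W|>\mathbb E|W|+t/4)\le e^{-cL^2}$, which proves (12). ∎

### 4.4. Proof of Theorem 3.1

Let $\tilde\zeta_j$ be the vector of coefficients of $\hat f$ at level $j$, and put

$$r_j=2^{j(\frac12-\frac1\pi)}\big(\mathbb E|\tilde\zeta_j-\zeta_j|^\pi\big)^{1/\pi}.$$

By (3), Minkowski's inequality, and Theorem 2.1 applied to $\varphi$ at level $0$,

$$\big(\mathbb E\|\hat f-f\|_\pi^\pi\big)^{1/\pi}\le Cn^{-1/2}+C\sum_{j\ge0}r_j.$$

By (4), the levels $j>j_1$ contribute at most $Cn^{-s}$.

For $j\le j_1$, we use the notation of Section 2.2, so that $\hat\zeta_j-\zeta_j=S/n$ and $s_j=\kappa w/n$. Put $D_s=C_0n^{1/(1+2s)}$. By (4), we can choose $C_0\ge1$ so that $|\zeta_j|\le\delta w/n$ whenever $2^j>D_s$.

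**Levels with $2^j\le D_s$.** Since $|\tilde\zeta_j-\zeta_j|\le s_j+|S|/n$, Theorem 2.1 gives $r_j\le C\sqrt{2^j/n}$.

**Levels with $2^j>D_s$.** Put $V=|S|-\mathbb E|S|$. If the level is kept, then $|S|>(\kappa-\delta)w$, and (8) gives $V>\delta w$. Thus

$$|\tilde\zeta_j-\zeta_j|\le|\zeta_j|+n^{-1}|S|\,\mathbf 1_{\{V>\delta w\}}.$$

On $\{V>\delta w\}$ we have $|S|\le Kw+V\le CV$. Apply Theorem 2.2 with $\gamma=1/(1+2s)$. Since $2+\theta>\pi$,

$$\begin{aligned}
\mathbb E|S|^\pi\mathbf 1_{\{V>\delta w\}}&\le Cw^\pi\,\mathbb P(V>\delta w)+C\int_{\delta w}^\infty t^{\pi-1}\,\mathbb P(V>t)\,dt\\
&\le Cw^\pi\,n\,(L^4M/w)^{2+\theta}.
\end{aligned}$$

By (5), this is at most $C(w\varepsilon_n)^\pi$, where $\varepsilon_n^\pi=L^{8+4\theta}n^{-(\theta+2-\pi)/\pi}$. Together with (4), it gives

$$r_j\le C2^{-js}+C\varepsilon_n\sqrt{2^j/n}.$$

Summing the geometric series over the two ranges, we obtain

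$$\sum_{j\le j_1}r_j\le C\Big(\sqrt{D_s/n}+D_s^{-s}+\varepsilon_n\Big)\le Cn^{-s/(1+2s)},$$

where (7) is used to bound $\varepsilon_n$. This proves the risk bound. The constant can be taken increasing in $M_1$ and $M_2$ because the classes are nested. ∎

### 4.5. Proof of Corollary 3.1

Both choices of $\kappa$ are bounded above and away from zero, uniformly for $\|f\|_\infty\le M_2$. Replacing $\|f\|_\infty$ by $M_2$ can only increase them. To obtain (8) with a uniform $\delta$, it is therefore enough to check that

$$\mathbb E|S|^\pi\le\tfrac12(\kappa w)^\pi.\tag{13}$$

For $\kappa=2K$, this follows from Theorem 2.1, and the proof is complete.

For $\kappa=2K_\pi$, we must recall the inequalities that define the constants in (9). They are used only for this comparison.

The constant $R_\pi$ satisfies

$$\mathbb E\Big|\sum_{i=1}^mY_i\Big|^\pi\le R_\pi\Big(m\,\mathbb E|Y_1|^\pi+(m\,\mathbb EY_1^2)^{\pi/2}\Big)$$

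for bounded, centered, i.i.d. real variables. Take random signs and let $m\to\infty$. The central limit theorem gives

$$2R_\pi\ge2^{\pi/2}\,\frac{\Gamma((\pi+1)/2)}{\Gamma(1/2)}\ge2^{\pi/2-1}.$$

The constants $C_1(\pi)$ and $C_2(\pi)$ are those of Viennet's inequality [15]: for bounded $h$,

$$\mathbb E\Big|\sum_{i=1}^n\big(h(X_i)-\mathbb Eh(X_i)\big)\Big|^\pi\le C_1(\pi)\Big(n\int bh^2f\Big)^{\pi/2}+C_2(\pi)\,n\|h\|_\infty^{\pi-2}\int b'h^2f.$$

Here $b=\sum_lb_l$ and $b'=\sum_l(l+1)^{\pi-2}b_l'$. The functions $b_l,b_l'$ do not depend on $h$, take values in $[0,1]$, and have integrals against $f$ at most $\beta_l$.

Thus $\int b'f\le B_\pi$. The mean value theorem, applied to the partial sums of $b$, gives $b^{\pi/2}\le\frac\pi2\sum_l(l+1)^{\pi/2-1}b_l$, so $\int b^{\pi/2}f\le\frac\pi2B_\pi$.

Take $h=\psi_{jk}$, apply Jensen's inequality to the first term with the probability measure $\psi_{jk}^2\,dx$, and sum over $k$. Since $\sum_k\psi_{jk}^2\le C_\infty^2D$ and $\|\psi_{jk}\|_\infty^{\pi-2}\le\rho\,(8n)^{\pi/2-1}$, we get

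$$\mathbb E|S|^\pi\le C_\infty^2B_\pi\Big(\frac\pi2\,C_1(\pi)\|f\|_\infty^{\pi/2-1}+8^{\pi/2-1}\rho\,C_2(\pi)\Big)w^\pi.$$

Finally, $\pi/2\le8^{\pi/2-1}\le2^{\pi-1}R_\pi$, so (13) holds with $\kappa=2K_\pi$. ∎

## REFERENCES

[1] A. D. Barbour, N. Ross and Y. Wen, Central moment inequalities using Stein's method, arXiv:1802.10225, 2018.

[2] H. C. P. Berbee, *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts, Vol. **112**, Amsterdam, 1979.

[3] F. Comte and F. Merlevède, Adaptive estimation of the stationary density of discrete and continuous time mixing processes, *ESAIM Probab. Statist.*, Vol. **6**, 2002, pp. 211-238.

[4] J. Dedecker and F. Merlevède, Density estimation for $\tilde\beta$-dependent sequences, *Electron. J. Statist.*, Vol. **11**, 2017, pp. 981-1021.

[5] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard, Density estimation by wavelet thresholding, *Ann. Statist.*, Vol. **24**, 1996, pp. 508-539.

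[6] S. Y. Efromovich, Nonparametric estimation of a density of unknown smoothness, *Theory Probab. Appl.*, Vol. **30**, 1985, pp. 557-568.

[7] D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.*, Vol. **3**, 1975, pp. 100-118.

[8] S. Goldstein, Maximal coupling, *Z. Wahrsch. Verw. Gebiete*, Vol. **46**, 1979, pp. 193-204.

[9] W. Härdle, G. Kerkyacharian, D. Picard and A. Tsybakov, *Wavelets, Approximation, and Statistical Applications*, Lecture Notes in Statistics, Vol. **129**, Springer, 1998.

[10] G. Kerkyacharian, D. Picard and K. Tribouley, $L^p$ adaptive density estimation, *Bernoulli*, Vol. **2**, 1996, pp. 229-247.

[11] M. Lerasle, Adaptive density estimation of stationary β-mixing and τ-mixing processes, *Math. Methods Statist.*, Vol. **18**, 2009, pp. 59-83.

[12] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.

[13] M. Talagrand, New concentration inequalities in product spaces, *Invent. Math.*, Vol. **126**, 1996, pp. 505-563.

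[14] K. Tribouley and G. Viennet, $\mathbb L_p$ adaptive density estimation in a β mixing framework, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **34**, 1998, pp. 179-208.

[15] G. Viennet, Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields*, Vol. **107**, 1997, pp. 467-492.

[16] V. V. Yurinskii, Exponential bounds for large deviations, *Theory Probab. Appl.*, Vol. **19**, 1974, pp. 154-155.
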